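# A Newton Step in $m$ Layer-Parallel Steps: The Exact Price of Decoupling a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-parallel optimizers replace the Hessian of a network spread over $m$ devices by a block-diagonal matrix, so that each device can minimize its own local loss. Their guarantees deteriorate as the coupling between devices grows, however much local work is done. We show that block-diagonal structure does not force this. Every positive definite matrix with $m\times m$ blocks has a block-diagonal upper bound relative to which it has exactly $m$ distinct eigenvalues. Consequently, in exact arithmetic, $m$ forward/backward passes, each followed by the parallel minimization of convex quadratic local losses, reproduce a full Newton step. This holds for all widths and all condition numbers, and the blocks are the fixed point of an explicit contraction.

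The result is optimal in two senses. With $m-1$ passes, no layer-wise method can guarantee to remove even one percent of the optimality gap. Moreover, any gradient method that stores $S$ real numbers about a generic $n\times n$ Hessian, in any regular format, needs $n^2/(2S+n)$ passes to compute Newton steps. For wide layers of equal size, no such method with our storage can save a single pass.

## 1. Introduction

When the layers of a network sit on different devices, a forward/backward pass must visit the devices in sequence, and pipelining [13] removes only part of the resulting idle time. Computation within a device is comparatively cheap. This motivates methods that follow each pass with many parallel updates on layer-wise local losses, such as LocoProp [2] and Surrogate Minimization (`SM`) of Asad et al. [3]. The local losses of `SM` use a block-diagonal upper bound on the Hessian, which guarantees descent; see [4] for a related construction. However, the rate proved in [3] is the same for one local update as for infinitely many. Block-diagonal curvature also underlies K-FAC [17], and experiments find that layer-wise Gauss–Newton can come close to full Gauss–Newton [1]. We ask how many passes decoupled local losses need in order to do the work of one Newton step.

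Earlier answers fall into two groups. The first minimizes the condition number over diagonal or block-diagonal preconditioners [5, 6, 10, 14]. If $\kappa^*$ is the optimum and $n$ is the number of parameters, conjugate gradient (CG) then needs $O(\min\{n,\sqrt{\kappa^*}\log(1/\epsilon)\})$ passes. Already for two layers, $\kappa^*$ can be arbitrarily large.

The second group seeks finite termination. Block-diagonal preconditioners with few eigenvalues are known for saddle-point systems, where they rely on zero blocks [18, 22]. Without zero blocks, even the exact Schur complement fails to give termination in a fixed number of steps [23]. Optimal Schwarz methods terminate in $m$ steps on a chain of $m$ subdomains by exchanging interface data [19], but a network Hessian couples all pairs of layers. Nested block elimination works for every matrix and uses $2^m-1$ passes. Block Krylov methods compress an inverse into $O(n^2/m)$ numbers that are applied with $O(m)$ products [8], but they do not produce a block-diagonal preconditioner.

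In this paper, we prove that the answer is exactly $m$. We use the decoupling formula of [3, Lemma 1] outside the range for which it was derived, with an indefinite matrix under the inverse, and impose it at all layers simultaneously. The solution is a block-diagonal upper bound that collapses the preconditioned spectrum to $m$ points. To our knowledge, such a bound was not known to exist. We also determine, with its leading constant, the trade-off between stored curvature and passes over all gradient methods, and find that block-diagonal matrices attain it.

| Method | Passes for one Newton system |
|---|---|
| `SM` steps, with any global upper bounds | $\Omega(\kappa^*/m)$ (Proposition 1) |
| CG with the best-conditioned blocks | $O(\min\{n,\sqrt{\kappa^*}\log(1/\epsilon)\})$ |
| Nested block elimination | $2^m-1$ |
| **Algorithm 1** | $m$ (Theorem 2) |
| Any layer-wise method, worst case | $\ge m$ (Proposition 2) |
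| Any gradient method storing $S$ numbers | $\ge n^2/(2S+n)$ (Theorem 3) |

Section 2 sets up the problem. Section 3 gives the construction, the algorithm and its guarantees, and Section 4 gives the lower bounds. Set-up cost and numerical precision, which are the main limitations, are treated in Appendix A. The remaining proofs are in Appendices B and C.

## 2. Problem Formulation

Consider a network $z^{(i)}=f_i(z^{(i-1)},\theta^{(i)})$, $i=1,\dots,m$, with loss $h(\theta)=\ell(z^{(m)})$. A "layer" means everything held by one device. Layer $i$ has $p_i$ parameters, and $n=\sum_i p_i$. At a given $\theta$, let $g=\nabla h(\theta)$ and let $H\succ0$ be a curvature matrix, such as a damped Hessian or Gauss–Newton matrix. The Newton step $x^*=-H^{-1}g$ minimizes
$$Q(x)=\langle g,x\rangle+\tfrac12\|x\|_H^2,\qquad \|x\|_H^2:=\langle x,Hx\rangle .$$
We assume nothing further about $H$. Every $H\succ0$ arises from a network: take $z^{(i)}=z^{(i-1)}+J_i\theta^{(i)}$ with the squared loss, where $[J_1,\dots,J_m]=H^{1/2}$.

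A *pass* evaluates $\nabla Q(x)=g+Hx$ and delivers the block $\nabla_iQ(x)$ to layer $i$. The first pass, at $x_0=0$, is ordinary backpropagation. Each later pass is one curvature-vector product. A method is *layer-wise* if layer $i$ chooses $x_k^{(i)}$ as a function of $H$ and of its own gradients $\nabla_iQ(x_0),\dots,\nabla_iQ(x_{k-1})$. As in [3], the curvature of a local loss may be derived from the whole Hessian. We count passes once that curvature has been prepared.

Block-diagonal always refers to the partition into layers. We write $H_{i,-i}$ and $H_{-i,-i}$ for submatrices in which $-i$ stands for all layers except $i$. Finally,
$$\kappa^*=\inf\{\kappa:\ P\preceq H\preceq\kappa P\text{ for some block-diagonal }P\succ0\}.$$

## 3. Graded Surrogate Minimization

We begin with the block-diagonal bound, and then turn it into an algorithm.

Fix a block-diagonal $P\succ0$ and a number $\kappa$ with $P\preceq H\preceq\kappa P$. A multiple of the identity will do for $P$. Choose a ratio $\tau>\kappa$ and positive target eigenvalues with
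$$\lambda_1=1,\qquad \lambda_{i+1}\le\lambda_i/\tau .$$
Let $\mathcal K$ be the set of tuples $B=(B_1,\dots,B_m)$ of symmetric matrices with $P_i\preceq B_i\preceq\kappa P_i$. Define $F=(F_1,\dots,F_m)$ by
$$F_i(B)=H_{ii}+H_{i,-i}\big[\Delta_i(B)-H_{-i,-i}\big]^{-1}H_{-i,i},\qquad \Delta_i(B)=\operatorname{diag}\Big(\frac{\lambda_i}{\lambda_j}B_j\Big)_{j\ne i}.\tag{1}$$

**Theorem 1** *(a) The map $F$ is well defined on $\mathcal K$, maps $\mathcal K$ into itself, and has a fixed point. For every fixed point $B$, the matrix*
$$\mathbb H=\operatorname{diag}\big(\mathbb H^{(1)},\dots,\mathbb H^{(m)}\big),\qquad \mathbb H^{(i)}=B_i/\lambda_i,$$
*is such that $\mathbb H^{-1}H$ has exactly the eigenvalues $\lambda_1,\dots,\lambda_m$, with multiplicities $p_1,\dots,p_m$. In particular, $\mathbb H\succeq H$.*

*(b) If $\tau\ge3\kappa$, the fixed point is unique. From any start in $\mathcal K$, $R$ iterations of $F$ give $\tilde B$ with $e^{-\delta}B_i\preceq\tilde B_i\preceq e^{\delta}B_i$ for all $i$, where $\delta=2^{-R}\log\kappa$.*

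In [3], an expression of the form (1) is used with the bracket positive definite. Here $\Delta_i$ lies far above the Hessian on the layers $j>i$ and far below it on the layers $j<i$. Informally, layer $i$ treats the former as almost frozen and the latter as almost minimized out. The key fact, Lemma 1, is that (1) stays between $P_i$ and $\kappa P_i$ in this indefinite regime.

The condition $\tau>\kappa$ is sharp in general. For $m=2$, Theorem 1 attains every ratio $\lambda_1/\lambda_2>\kappa^*$, and no ratio below $\kappa^*$ is attainable.

Graded scalings go back to Fisher and Fuller [9]. For $1\times1$ blocks, prescribing well-separated eigenvalues is the classical multiplicative inverse eigenvalue problem [12], where fixed-point arguments are traditional. In that case $m=n$, so nothing is gained for termination. The content of Theorem 1 lies in the multiplicities: an entire layer contributes a single eigenvalue.

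It remains to use the reciprocals of the eigenvalues as step sizes, as in Richardson's method [25]. See [15] for step-size schedules on objectives that are assumed to have separated scales.

**Algorithm 1** Graded Surrogate Minimization

> **Input:** blocks $\mathbb H^{(i)}$ and values $\lambda_k$ from Theorem 1. Set $x_0=0$.
>
> **for** $k=1,\dots,m$:
>
> 1. Make one pass to obtain $\nabla Q(x_{k-1})$.
> 2. In parallel for all $i$, let $x_k^{(i)}$ minimize the local loss
> $$\mathcal L_k^{(i)}(\omega)=\big\langle\nabla_iQ(x_{k-1}),\,\omega-x_{k-1}^{(i)}\big\rangle+\frac{\lambda_k}{2}\big\|\omega-x_{k-1}^{(i)}\big\|^2_{\mathbb H^{(i)}}.$$
>
> **Return** $x_m$.

Each local loss is a strongly convex quadratic. Layer $i$ can minimize it by at most $p_i$ local CG steps, without communication.

**Theorem 2** *For every $g$, Algorithm 1 returns the Newton step $x_m=-H^{-1}g$. Moreover, at every step,*
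$$Q(x_k)\le Q(x_{k-1})+\sum_{i=1}^m\mathcal L_k^{(i)}\big(x_k^{(i)}\big)\le Q(x_{k-1}).$$

The first step is an ordinary `SM` step with a global upper bound. The later surrogates are upper bounds only on a shrinking affine subspace, which contains the solution and all remaining iterates. Descent is therefore preserved.

Any method built from Newton systems can now be run with local losses, at $m$ passes per system. We record two consequences, writing $h^*=\inf h>-\infty$.

**Corollary 1** *(a) Suppose that $H/\gamma\preceq\nabla^2h(\theta)\preceq H$ for all $\theta$ and one fixed $H$. With a single set of blocks, $m\lceil\gamma\log(1/\epsilon)\rceil$ passes reduce $h-h^*$ by a factor $\epsilon$.*

*(b) Suppose that $\nabla^2h$ is $\rho$-Lipschitz, and that each outer iteration is given the blocks for the current damped Hessian and a bottom eigenpair of $\nabla^2h$. Then*
$$m\Big(1+3\sqrt\rho\,[h(\theta_0)-h^*]\,\epsilon^{-3/2}\Big)$$
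*passes suffice to find $\theta$ with $\|\nabla h(\theta)\|\le\frac52\epsilon$ and $\nabla^2h(\theta)\succeq-2\sqrt{\rho\epsilon}\,I$.*

For a linearized network $h(\theta)=\ell(J\theta)$, one can take $\gamma$ in (a) to be the condition number of $\ell$, so the conditioning of $J$ disappears. The bound in (b) compares with the $O(\epsilon^{-2})$ iterations that [3, Theorem 1] gives for gradient norm $\epsilon$. Both outer loops are standard; the one in (b) follows [21] and uses one scalar sum across devices per iteration.

## 4. Lower Bounds

We first show that requiring a global upper bound at every step is costly on every Hessian with large $\kappa^*$.

**Proposition 1** *For every $H\succ0$ there is a $g$ with the following property. Suppose that each step $x_k-x_{k-1}$ minimizes $\langle\nabla Q(x_{k-1}),s\rangle+\frac12\|s\|^2_{\mathbb H_k}$ over some subspace, where $\mathbb H_k\succeq H$ is block-diagonal and otherwise arbitrary. Then $T$ steps remove at most a fraction $4mT/\kappa^*$ of the gap $Q(0)-Q(x^*)$.*

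This covers exact local solves and any number of local CG steps. Next, the chain argument of [20] shows that $m$ passes are necessary even for crude accuracy.

**Proposition 2** *For all layer sizes and all $\eta\in(0,1)$, there is an $H\succ0$ on which every layer-wise method, for some $g$, removes at most a fraction $\eta$ of the gap in $m-1$ passes.*

One might still hope to do better on typical Hessians, by coupling the updates or by spending the same memory on a low-rank, sparse or learned summary of $H$. Our last theorem rules this out.

Call a map *tame* if its domain is a countable union of sets on each of which the map is Lipschitz. Every finite program made of arithmetic, roots, smooth functions and comparisons is tame. Some condition of this kind is needed, since otherwise the digits of one real number could encode all of $H$.

An *$(S,T)$-method* consists of tame maps $\phi_1,\dots,\phi_T$ that do not depend on $H$. Given a summary $a\in\mathbb R^S$, it sets $x_0=0$ and
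$$x_k=\phi_k\big(a,\nabla Q(x_0),\dots,\nabla Q(x_{k-1})\big),\qquad k=1,\dots,T.$$
The method *solves* $H$ if there is some $a$ such that $x_T=-H^{-1}g$ for all $g$. The summary may depend on $H$ in any way. The method sees whole gradients and has unlimited working memory.

**Theorem 3** *If $T<n^2/(2S+n)$, then the set of matrices $H\succ0$ solved by any given $(S,T)$-method has Lebesgue measure zero.*

With $m$ layers of size $p$ and $\lambda_i=\tau^{1-i}$, Algorithm 1 stores $S=n(p+1)/2+1$ numbers. For this $S$, Theorem 3 requires $T\ge mp/(p+2+2/n)$, which exceeds $m-1$ when $p\ge2m$. **For wide layers, Algorithm 1 therefore uses exactly the minimum number of passes among all gradient methods with its storage.**

For a general budget $S$, we can apply Theorem 2 to blocks of size at most $\lfloor2(S-1)/n\rfloor-1$. The optimal number of passes is thus
$$T=(1+o(1))\,\frac{n^2}{2S}\qquad\text{whenever } S/n\to\infty\text{ and }S/n^2\to0 .$$
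By contrast, summaries of $O(n)$ numbers, such as diagonal matrices or Kronecker factors of square layers, need $\Omega(n)$ passes on almost every $H$. The proof of Theorem 3 adapts the compression argument for inverting permutations with advice [11, 24], with dimension in place of bit length.

## 5. Discussion

Decoupling a network into $m$ parts costs a factor of exactly $m$ in passes per Newton step. The dependence of `SM` on cross-layer conditioning comes from requiring every surrogate to be a global upper bound.

These results concern what local losses can achieve in exact arithmetic, in the same sense as the finite termination of CG. They do not yet give a practical optimizer. Preparing the blocks costs more than solving one Newton system, and errors can be strongly amplified when $m$ is large. Theorem 3 counts real numbers rather than bits and concerns exact solutions. It remains open whether $\mathrm{poly}(m)$ steps on convex quadratic local losses can approximate a Newton step with only $\mathrm{poly}(m,\kappa^*)$ error amplification.

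# Supplementary Material

## Organization of the Appendix

Appendix A covers set-up cost, singular curvature and precision. Appendix B proves the results of Sections 3 and 4, using the two lemmas of Appendix C.

## Appendix A. Practical Considerations

**Set-up.** Evaluating $F_i$ means solving a symmetric system with $p_i$ right-hand sides. This can be done from curvature-vector products without storing $H$, and different $i$ can be handled independently. It is more expensive than computing one Newton step, for example by a Riccati recursion [7]. However, the blocks do not depend on $g$, so they can be reused, as in Corollary 1(a).

**Singular curvature.** Suppose that $H=J^\top J$ is singular and $g\in\operatorname{range}H$, as for undamped Gauss–Newton. Choose columns of $J$ that form a basis of its range, and freeze the other parameters. The minimum of $Q$ is unchanged, and the remaining matrix is positive definite. Hence $k$ passes suffice whenever the columns belonging to some $k$ layers span the range of $J$.

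**Precision.** Take $\lambda_i=\tau^{1-i}$ and put $\Gamma=\prod_i\lambda_i^{-1}=\tau^{m(m-1)/2}$.

**Proposition 3** *(a) If Algorithm 1 uses $\tilde{\mathbb H}$ with $e^{-\delta}\mathbb H\preceq\tilde{\mathbb H}\preceq e^{\delta}\mathbb H$ and $\delta\le1/m$, then $\|x_m-x^*\|_H\le6\Gamma\delta\|x^*\|_H$.*

*(b) If it uses $\mathbb H$, but pass $k$ has an additive error $\xi_k$ with $\|\xi_k\|_{H^{-1}}\le\delta$, then $\|x_m-x^*\|_H\le m\Gamma\delta$.*

**Proof** (a) The matrix $\tilde{\mathbb H}^{-1}H$ is self-adjoint in the $H$ inner product. By the Courant–Fischer theorem, each of its eigenvalues $\mu$ lies within a factor $e^{\delta}$ of some $\lambda_j$. The corresponding component of the error is multiplied by $\prod_k(1-\mu/\lambda_k)$. In absolute value, the factor $k=j$ is at most $e^\delta-1\le2\delta$, and every other factor is at most $e^\delta/\lambda_k$. The product is at most $2e\Gamma\delta$.

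(b) Let $A=\mathbb H^{-1}H$. By linearity and Theorem 2,
$$x_m-x^*=-\sum_{k=1}^m\Big[\prod_{l>k}(I-A/\lambda_l)\Big](A/\lambda_k)\,H^{-1}\xi_k .$$
The spectrum of $A$ lies in $(0,1]$, so each factor with index $l$ has $H$-norm at most $1/\lambda_l$. Each summand therefore has $H$-norm at most $\Gamma\delta$. ■

With $\tau=3\kappa$, Theorem 1(b) shows that $O(m^2\log(3\kappa)+\log(1/\epsilon))$ iterations of $F$ give a Newton step of relative accuracy $\epsilon$. The number of passes is still $m$.

## Appendix B. Proofs

### Proof of Theorem 1

Replace $H$ by $P^{-1/2}HP^{-1/2}$ and $B_i$ by $P_i^{-1/2}B_iP_i^{-1/2}$. Then $F_i$ transforms in the same way as $B_i$, and the spectrum of $\mathbb H^{-1}H$ is unchanged. We may therefore assume that $P=I$.

**(a)** Let $B\in\mathcal K$. The blocks of $\Delta_i(B)$ satisfy
$$0\prec\frac{\lambda_i}{\lambda_j}B_j\preceq\frac\kappa\tau I\quad(j<i),\qquad \frac{\lambda_i}{\lambda_j}B_j\succeq\tau I\quad(j>i).$$
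Lemma 1 applies, with $u$ indexing layer $i$ and $v$ indexing the other layers. It shows that $F_i(B)$ is defined and that $I\preceq F_i(B)\preceq\kappa I$. Thus $F$ is a continuous map of the compact convex set $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point.

Let $B$ be a fixed point. Fix $i$, and let $X$ be the matrix from Lemma 1. For $u\in\mathbb R^{p_i}$, let $x$ equal $u$ on layer $i$ and $Xu$ on the other layers. By Lemma 1(i),
$$Hx=\big(B_iu,\ \Delta_i(B)Xu\big)=\lambda_i\mathbb Hx .$$
So $\lambda_i$ is an eigenvalue of $\mathbb H^{-1}H$ with multiplicity at least $p_i$. The $\lambda_i$ are distinct and $\sum_ip_i=n$, so these multiplicities are exact and there are no other eigenvalues. The largest eigenvalue is $1$, which gives $H\preceq\mathbb H$.

**(b)** For $B,B'\in\mathcal K$, let $d(B,B')$ be the least $d\ge0$ such that $e^{-d}B_j\preceq B'_j\preceq e^{d}B_j$ for all $j$. This is Thompson's metric, and $\mathcal K$ has diameter at most $\log\kappa$ in it. It suffices to prove that
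$$d\big(F(B),F(B')\big)\le\tfrac12\,d(B,B').\tag{2}$$

Write $d=d(B,B')$ and $C_j=B_j^{-1/2}B'_jB_j^{-1/2}$. Join $B$ to $B'$ by the path
$$B_j(s)=B_j^{1/2}C_j^{\,s}B_j^{1/2},\qquad s\in[0,1].$$
This is the weighted geometric mean of $B_j$ and $B'_j$, which is monotone in both arguments for the order $\preceq$ [16]. Hence $I\preceq B_j(s)\preceq\kappa I$, and the path stays in $\mathcal K$.

Since $\|\log C_j\|\le d$ and
$$\dot B_j(s)=B_j^{1/2}C_j^{s/2}(\log C_j)\,C_j^{s/2}B_j^{1/2},$$
we have $-d\,B_j(s)\preceq\dot B_j(s)\preceq d\,B_j(s)$. Therefore $-d\,\Delta_i\preceq\dot\Delta_i\preceq d\,\Delta_i$ along the path.

Differentiating (1) gives $\dot F_i=-X^\top\dot\Delta_iX$. By Lemma 1(iii), for every $u\ne0$,
$$|u^\top\dot F_iu|\le d\;u^\top X^\top\Delta_iXu\le\tfrac d2\,u^\top F_iu .$$
Integrating the derivative of $\log(u^\top F_iu)$ over $s\in[0,1]$ proves (2). ■

### Proof of Theorem 2

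Let $A=\mathbb H^{-1}H$, and let $V_j$ be its eigenspace for $\lambda_j$. These spaces span $\mathbb R^n$ and are mutually orthogonal for both $\mathbb H$ and $H$. Put $e_k=x_k-x^*$, so that $\nabla Q(x_k)=He_k$. Minimizing the local losses gives the step $s_k=-Ae_{k-1}/\lambda_k$, and hence
$$e_k=(I-A/\lambda_k)\,e_{k-1}.$$
This map preserves every $V_j$ and annihilates $V_k$. By induction, $e_k\in V_{k+1}\oplus\dots\oplus V_m$. In particular, $e_m=0$.

The step $s_k$ lies in $V_k\oplus\dots\oplus V_m$, where $\|s\|_H^2\le\lambda_k\|s\|_{\mathbb H}^2$. Therefore
$$Q(x_k)-Q(x_{k-1})\le\langle\nabla Q(x_{k-1}),s_k\rangle+\tfrac{\lambda_k}2\|s_k\|^2_{\mathbb H}=\sum_i\mathcal L_k^{(i)}\big(x_k^{(i)}\big).$$
Each term is nonpositive, because $x_k^{(i)}$ minimizes a function that vanishes at $x_{k-1}^{(i)}$. ■

### Proof of Corollary 1

**(a)** Use Algorithm 1 to compute $\theta^+=\theta-H^{-1}g$. The upper bound on the Hessian gives $h(\theta^+)\le h(\theta)-\frac12\|g\|^2_{H^{-1}}$. The lower bound gives $h(\theta)-h^*\le\frac\gamma2\|g\|_{H^{-1}}^2$. So every $m$ passes multiply the gap by at most $1-1/\gamma$.

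**(b)** Put $\sigma=\sqrt{\rho\epsilon}$ and $r=\sigma/\rho$. At the current point, let $G=\nabla^2h(\theta)$.

If $\lambda_{\min}(G)<-\sigma$, move a distance $r$ along a bottom eigenvector, signed to have nonpositive inner product with $g$. The loss falls by at least $\sigma r^2/2-\rho r^3/6=\sigma r^2/3$.

Otherwise, $H=G+2\sigma I\succeq\sigma I$, and we compute $x=-H^{-1}g$ by Algorithm 1. There are two cases.

- If $\|x\|>r$, move by $s=rx/\|x\|$. Then $\langle g,s\rangle\le-\|s\|_H^2$, so
$$h(\theta+s)-h(\theta)\le-\tfrac12\|s\|_H^2-\sigma r^2+\tfrac\rho6r^3\le-\sigma r^2 .$$
- If $\|x\|\le r$, return $\theta+x$. Since $g+Gx=-2\sigma x$, we have $\|\nabla h(\theta+x)\|\le2\sigma r+\rho r^2/2=\frac52\epsilon$. Also, $\nabla^2h(\theta+x)\succeq-(\sigma+\rho r)I=-2\sigma I$.

Every iteration except the last lowers $h$ by at least $\sigma r^2/3=\epsilon^{3/2}/(3\sqrt\rho)$, and each uses at most $m$ passes. ■

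### Proof of Proposition 1

Let $D$ be the block-diagonal part of $H$, and let $\mu$ be the smallest eigenvalue of $D^{-1}H$. By the triangle and Cauchy–Schwarz inequalities, $H\preceq mD$. Together with $\mu D\preceq H$, this gives $\mu\le m/\kappa^*$.

Choose $v$ with $Hv=\mu Dv$ and $\|v\|_H=1$, and set $g=-Hv$. The initial gap is $1/2$.

Since $\mathbb H_k\succeq H$ is block-diagonal, we have $\mathbb H_k\succeq D$. The step $s_k$ is a minimizer over a subspace, so $\langle\nabla Q(x_{k-1}),s_k\rangle=-\|s_k\|^2_{\mathbb H_k}$. It therefore lowers $Q$ by at least $\frac12\|s_k\|^2_{\mathbb H_k}\ge\frac12\|s_k\|_D^2$.

Let $W=Q(0)-Q(x_T)\ge0$. Then $\|x_T\|_D^2\le T\sum_k\|s_k\|_D^2\le2TW$, and
$$W\le-\langle g,x_T\rangle=\mu\langle v,Dx_T\rangle\le\sqrt\mu\,\|x_T\|_D\le\sqrt{2\mu TW}.$$
So $W\le2\mu T$, which is at most a fraction $4mT/\kappa^*$ of the initial gap. ■

### Proof of Proposition 2

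Let $w_i$ be the first coordinate of layer $i$. On all other coordinates, let $H$ be the identity and let $g$ vanish. For $y\in\{-1,1\}$ and $\mu=\eta/m$, let the part of $Q-Q(x^*)$ that involves $w$ be
$$\frac\mu2(w_1-y)^2+\frac12\sum_{i<m}(w_{i+1}-w_i)^2 .$$
The Hessian is positive definite and does not depend on $y$. The initial gap is $\mu/2$.

For $i\ge2$, the gradient of layer $i$ involves only layers $i-1$, $i$ and $i+1$, and does not involve $y$ directly. By induction on $k$, the block $x_k^{(i)}$ is independent of $y$ whenever $i>k$. After $m-1$ passes, one of the two signs therefore has $|w_m-y|\ge1$. By Cauchy–Schwarz,
$$1\le(w_m-y)^2\le2\big(m-1+1/\mu\big)\big[Q(x_{m-1})-Q(x^*)\big].$$
The remaining fraction of the gap is at least $1/(1+\mu(m-1))\ge1-\eta$. ■

### Proof of Theorem 3

Suppose that the method solves $H$ with summary $a$. We describe $H$ by fewer than $n(n+1)/2$ real numbers and a finite amount of discrete data, in such a way that a tame decoder recovers it.

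The description starts with $a$. The decoder maintains a subspace $U$ and knows $Hu$ for all $u\in U$. Initially, $U=\{0\}$.

**Ordinary extension.** To add a vector $x\notin U$, let $v$ be its component orthogonal to $U$. The projection of $Hv$ onto $U$ is already known, because $\langle u,Hv\rangle=\langle Hu,v\rangle$. We record the other $n-\dim U$ coordinates of $Hv$, in the basis of $U^\perp$ obtained from the standard basis by Gram–Schmidt. Reaching $U=\mathbb R^n$ by ordinary extensions alone would cost $n+(n-1)+\dots+1=n(n+1)/2$ numbers.

**A round.** While $U\ne\mathbb R^n$, let $g$ be the first standard basis vector outside $HU$, which the decoder can find. Then $x^*=-H^{-1}g\notin U$. Let $x_1,\dots,x_T$ be the iterates of the method for this $g$. Since $x_T=x^*$, there is a least $k\in\{1,\dots,T\}$ with
$$x^*\in U+\operatorname{span}(x_1,\dots,x_k).$$
We record $k$ as discrete data.

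The decoder now simulates the method, starting from $\nabla Q(x_0)=g$. For $j=1,\dots,k-1$, it computes $x_j$, makes an ordinary extension if $x_j\notin U$, and so obtains $\nabla Q(x_j)=g+Hx_j$. It then computes $x_k$.

**Cheap extension.** For the enlarged $U$, minimality of $k$ gives $x^*\notin U$ and
$$x^*=c\,x_k+w\qquad\text{with } c\ne0,\quad w\in U,\quad x_k\notin U.$$
We record only the number $c$. For every $u\in U$, the identity $Hx^*=-g$ gives
$$\langle Hu,w\rangle=-\langle u,g\rangle-c\,\langle Hu,x_k\rangle .$$
The decoder knows all the coefficients of these equations, and they determine $w\in U$ because $H\succ0$. It then computes $Hx_k=-(g+Hw)/c$ and adds $x_k$ to $U$. This ends the round.

**Counting.** A cheap extension costs one number in place of $n-\dim U$, so it saves $n-\dim U-1\ge0$ numbers. Each round increases $\dim U$ by at least $1$ and at most $T$. Hence there are at least $q=\lfloor n/T\rfloor$ rounds, and $\dim U\le jT-1$ just before the cheap extension of round $j$. Writing $n=qT+b$ with $0\le b<T$, the total saving is at least
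$$\sum_{j=1}^q(n-jT)=\frac{n(n-T)}{2T}+\frac{b(T-b)}{2T}\ge\frac{n(n-T)}{2T}.$$
The hypothesis $T<n^2/(2S+n)$ says exactly that $S<n(n-T)/(2T)$. So the description, including $a$, has fewer than $n(n+1)/2$ real entries. Pad it with zeros to length $n(n+1)/2-1$.

For each of the finitely many values of the discrete data, the decoder is a finite program made of the maps $\phi_k$, arithmetic, square roots and tests. By Lemma 2, it is tame, and its image has measure zero in the space of symmetric matrices. Every solved $H$ lies in one of these images. ■

## Appendix C. Helper Lemmas

**Lemma 1 (Indefinite decoupling)** *Let*
$$I\preceq H=\begin{bmatrix}H_{uu}&H_{uv}\\H_{vu}&H_{vv}\end{bmatrix}\preceq\kappa I,$$
*let $\tau>\kappa$, and let $\Delta$ be symmetric with all eigenvalues in $(0,\kappa/\tau]\cup[\tau,\infty)$. Then $\Delta-H_{vv}$ is invertible. With $X=(\Delta-H_{vv})^{-1}H_{vu}$ and $F=H_{uu}+H_{uv}X$:*

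*(i) $H(u,Xu)=(Fu,\Delta Xu)$ for every $u$;*

*(ii) $I\preceq F\preceq\kappa I$;*

*(iii) if $\tau\ge3\kappa$, then $X^\top\Delta X\preceq\frac12F$.*

**Proof** Let $\psi(s)=(s-1)(s-\kappa)$. A symmetric matrix $M$ has its spectrum in $[1,\kappa]$ if and only if $\psi(M)\preceq0$. Thus $\psi(H)\preceq0$ and $\psi(H_{vv})\preceq0$. The spectrum of $\Delta$ avoids $[1,\kappa]$, so $\psi(\Delta)\succ0$. We use the identity
$$x^\top\psi(M)x=\langle Mx-x,\ Mx-\kappa x\rangle,\tag{3}$$
whose right side depends on $M$ only through $Mx$.

If $\Delta v=H_{vv}v$, then (3) gives $v^\top\psi(\Delta)v=v^\top\psi(H_{vv})v\le0$, and so $v=0$. This proves invertibility.

For (i), the first block is the definition of $F$. The second block is
$$H_{vu}u+H_{vv}Xu=(\Delta-H_{vv})Xu+H_{vv}Xu=\Delta Xu.$$

The matrix $F$ is symmetric. By (i), the matrices $H$ and $\operatorname{diag}(F,\Delta)$ agree on every vector $x=(u,Xu)$. Hence (3) and $\psi(H)\preceq0$ give
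$$\psi(F)+X^\top\psi(\Delta)X\preceq0.\tag{4}$$
In particular, $\psi(F)\preceq0$, which is (ii).

For (iii), every eigenvalue $s$ of $\Delta$ satisfies $s\ge\tau$ or $\kappa/s\ge\tau$. Therefore
$$\psi(s)/s=s+\kappa/s-\kappa-1\ge\tau-\kappa-1\ge2\kappa-1 .$$
Every eigenvalue $s$ of $F$ lies in $[1,\kappa]$, so $-\psi(s)/s=(\kappa-s)(1-1/s)\le\kappa-1$. Substituting both bounds into (4) gives $(2\kappa-1)X^\top\Delta X\preceq(\kappa-1)F$, which implies (iii). ■

**Lemma 2** *Tame maps are closed under composition, concatenation and definition by cases. If $d<d'$, the image of a subset of $\mathbb R^d$ under a tame map into $\mathbb R^{d'}$ has Lebesgue measure zero.*

**Proof** Suppose that $\phi$ is Lipschitz on each set $A_i$, and that $\phi'$ is Lipschitz on each set $A'_j$. Then $\phi'\circ\phi$ is Lipschitz on each $A_i\cap\phi^{-1}(A'_j)$, and $(\phi,\phi')$ is Lipschitz on each $A_i\cap A'_j$. Definition by cases only subdivides the pieces further.

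A Lipschitz image of a subset of $\mathbb R^d$ has Hausdorff dimension at most $d$, so it has measure zero in $\mathbb R^{d'}$. The same holds for a countable union of such images. ■
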